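# Annealing with an estimated parameter can require doubly exponential accuracy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — Younes gave conditions under which annealing by the Gibbs sampler converges to the uniform law on the minima of the energy when the parameter is replaced by running estimates. His theorem covers every scan of the sites with bounded gaps. We determine how accurate the estimates must be, in the worst case over models and over such scans. Under slow enough logarithmic cooling, an error $o(T_n)$ is harmless, $T_n$ being the temperature. On $N$ binary sites, let $\kappa_N T_n$ be the largest normalized error that always keeps the law asymptotically within $1/4$ of the uniform one. We prove that $\log_2\log_2(1/\kappa_N)=N+O(\log N)$. Doubly exponential sensitivity already occurs for a one-parameter Ising model, with position-dependent eight-neighbour interactions, on a picture three pixels high. The examples use specially built estimates and scans with very long gaps. They change the weights of the minima, and the chain still concentrates on the minima.

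**RÉSUMÉ.** — Nous étudions la précision qu'exige le recuit lorsque le paramètre est remplacé par des estimations courantes. Pour un refroidissement logarithmique assez lent, une erreur $o(T_n)$ préserve la convergence vers la loi uniforme sur les minima. Dans le pire cas sur les modèles et sur les balayages à lacunes bornées, la fraction de $T_n$ que l'on peut tolérer est doublement exponentiellement petite en le nombre de sites.

## 1. INTRODUCTION

To restore a picture by annealing [6], one needs the parameter $\theta_*$ of a Gibbsian model. Younes [17] proposed to start before the estimation is over, using at step $n$ the current estimate $\eta_n$. His Theorem 5.2 states that the law of the chain still tends to the uniform law $\pi_*$ on the minima of the energy. It assumes a slow logarithmic schedule $T_n$, a nondegeneracy condition H2, and the bounds

$$\|\eta_n-\theta_*\|\le Cn^{-\varepsilon_0},\qquad \|\eta_{n+1}-\eta_n\|\le C/(n+1). \tag{1}$$

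The sites may be visited in any deterministic order with bounded gaps. We ask how far (1) can be relaxed.

The sampler only sees $\eta_n/T_n$, so errors are naturally measured in units of $T_n$. A fixed error $\kappa$ in the local energy differences changes a Gibbs law on $N$ sites by a factor at most $e^{\kappa N}$. One might therefore expect an error $\kappa T_n$ to be acceptable once $\kappa$ is small compared with $1/N$.

This is false for errors that vary in time. We construct models on $N$ binary sites, with two minima, in which an error with

$$\kappa=2^{-2^{\,N-O(\log N)}}$$

moves the weight of one minimum from $1/2$ to $0.99$. We also prove that no model is more sensitive than this. A variant with $\kappa=2^{-2^{\,N/6-O(1)}}$ has only pair interactions between adjacent pixels. These models have a single parameter, so H2 holds and the running energies are all proportional to the true one.

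For exact parameters, the critical cooling rates are known from Hajek [8], Chiang and Chow [1] and Holley and Stroock [9]. Gelfand and Mitter [5] showed that Gaussian measurement noise of size $o(T_n)$ does not affect annealing. Convergence theorems for time-dependent energies are given in [2], [3]. Our positive results belong to this line of work, and serve here to show that the examples are extremal.

As for the size of the effect, a homogeneous chain on $\Lambda$ states amplifies small relative errors in its transition probabilities by a factor at most of order $\Lambda$ (O'Cinneide [13]). Saloff-Coste and Zúñiga [15, §4.2] showed that alternating kernels with nearly uniform invariant laws can destroy stability as the state space grows. That periodic driving displaces mass is also the principle of stochastic pumps [14]. In our examples the amplification is $2^{\Lambda^{1-o(1)}}$, with $\Lambda=2^N$. We know of no earlier example for the single-site Gibbs sampler in which it exceeds every power of $\Lambda$.

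Part 2 states the result. Part 3 contains the tools: a variant of the evolving sets of Morris and Peres [12] and of the concave curves of Lovász and Simonovits [11], and a doubling construction suggested by the cascades of voltage doublers used in electronics [16]. Part 4 proves the positive results, and part 5 builds the examples.

## 2. PRESENTATION OF THE PROBLEM

### 2.1. The model

Let $D$ be a set of $N$ sites, $E$ a finite set, $\Omega=E^D$ and $\Lambda=\operatorname{card}\Omega\ge2$. Two configurations are *neighbours* if they differ at exactly one site. A *path* is a sequence of successive neighbours. Given $\alpha:\Omega\to\mathbb R^\nu$, put

$$\pi_\theta(x)\propto e^{-\langle\theta,\alpha(x)\rangle},\qquad \mu=\max\{\|\alpha(x)-\alpha(y)\|:\ x,y\text{ neighbours}\}.$$

Let $M_*$ be the set of minimizers of $\langle\theta_*,\alpha\rangle$ and $\pi_*$ the uniform law on $M_*$. Condition H2 of [17] says that $\alpha$ is constant on $M_*$.

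Let $\Gamma(\theta)$ be the least number such that any $x,y$ are joined by a path on which

$$\langle\theta,\alpha\rangle\le\max(\langle\theta,\alpha(x)\rangle,\langle\theta,\alpha(y)\rangle)+\Gamma(\theta).$$

This function is continuous and positively homogeneous. We write $\Gamma=\Gamma(\theta_*)$. Clearly $\Gamma\le\mu N\|\theta_*\|$.

### 2.2. The algorithm

A *scan* is a deterministic sequence $u(n)$ of sites satisfying condition (4) of [17]:

$$\text{for some }R,\text{ any }R\text{ consecutive terms contain every site.} \tag{2}$$

The temperatures $T_n>0$ are deterministic, and $\eta_n$, $Y_n$ are adapted to a filtration $(\mathcal F_n)$. Given $\mathcal F_n$, the configuration $Y_{n+1}$ is obtained from $Y_n$ by redrawing site $u(n)$ from its conditional law under $\pi_{\theta_n}$, where $\theta_n=\eta_n/T_n$.

We mostly use the schedules

$$T_n=c/\log n\quad(n\ge2),\qquad c>\Gamma. \tag{3}$$

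They include that of [17], where $c=A\mu N$ with $A>\|\theta_*\|$.

### 2.3. The tolerance

Let $\kappa_N$ be the supremum of the numbers $\kappa$ with the following property. For every model on $\{0,1\}^N$, every $\theta_*$, every scan, every schedule (3) and every initial law,

$$\limsup_n\ \mu\|\eta_n-\theta_*\|/T_n\le\kappa\quad\text{a.s.} \tag{4}$$

implies $\limsup_n\max_{S\subset\Omega}|P(Y_n\in S)-\pi_*(S)|\le1/4$.

**2.4. THEOREM.** — (i) *For all large $N$,*

$$2^{-2^N-1}\le\kappa_N\le160\cdot2^{-2^N/(4N^4)}.$$

*Hence $\log_2\log_2(1/\kappa_N)=N+O(\log N)$. The upper bound is given by a one-parameter model satisfying H2, with deterministic $\eta_n$.*

(ii) *For each $m\ge2$ there is a binary model on the $3\times(2m+1)$ grid, with $\nu=1$, $\theta_*=1$ and $\mu\le8$, which has the following properties. Its energy is a sum of one-pixel terms and of pair terms between horizontally, vertically or diagonally adjacent pixels. It has exactly two minimizers $z_0,z_1$. For every schedule (3), there are a scan and a deterministic sequence $\eta_n$ such that, for every initial law,*

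$$\limsup_n|\eta_n-1|/T_n\le40\cdot2^{-2^{m-1}},\qquad \liminf_nP(Y_n=z_1)\ge0.99.$$

## 3. PRELIMINARY RESULTS

### 3.1. A dual chain on sets

Let $\pi$ be a positive probability on a set $\Omega$ of $\Lambda$ points, and fix a partition of $\Omega$ into blocks. We call a transition a *$(\pi,\delta)$-step* if, given the past, the new state is drawn in the block $B$ of the old one with probabilities proportional to $\pi e^{\varphi}$, where $\max_B\varphi-\min_B\varphi\le\delta$. The function $\varphi$ may depend on the past.

For example, redrawing a site under $\pi_\theta$ is a $(\pi_{\theta'},\delta)$-step when $\mu\|\theta-\theta'\|\le\delta$. Its blocks are the sets of configurations that agree off that site.

For a function $\Psi$ on the subsets of $\Omega$ and a block $B$, put

$$J_B\Psi(S)=\frac{\rho a\,\Psi(S\cup B)+b\,\Psi(S\setminus B)}{\rho a+b},\qquad a=\pi(B\cap S),\quad b=\pi(B\setminus S), \tag{5}$$

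with $\rho=e^\delta$. Let $J$ be the product of the $J_B$ over the partition. It is a Markov operator: it replaces $S$ by a union of blocks, each retained independently with probability $\rho a/(\rho a+b)$. The sets $\emptyset$ and $\Omega$ are absorbing, and the other sets will be called *proper*.

From a point of $B$, a $(\pi,\delta)$-step ends in $S$ with probability at most $\rho a/(\rho a+b)$. So the laws $p,p'$ before and after the step, seen as set functions, satisfy

$$p'\le Jp. \tag{6}$$

If $\Psi(S)=\Phi(\pi(S))$ with $\Phi$ concave, and $S$ is proper with $s=\pi(S)$, then

$$J_B\Psi(S)-\Psi(S)\le\frac{ab}{\rho a+b}\,\bigl[\rho\,\Phi'(s+)-\Phi'(s-)\bigr]. \tag{7}$$

### 3.2. Stability

Put $Q=2^{\Lambda-1}-1$. Let $j(t)$ be the number of proper sets $A$ with $\pi(A)<t$, and define

$$F_\pi(S)=\int_0^{\pi(S)}e^{-\delta j(t)}dt\Big/\int_0^1e^{-\delta j(t)}dt .$$

**3.2.1. LEMMA.** — *We have $\pi\le F_\pi\le e^{Q\delta}\pi$ and $JF_\pi\le F_\pi$. Consequently, any product of Markov kernels which are $(\pi,\delta)$-steps maps a nonnegative measure bounded by $C\pi$ to one bounded by $Ce^{Q\delta}\pi$.*

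*Proof.* — Write $F_\pi(S)=\Phi(\pi(S))$. The function $\Phi$ is concave, with $\Phi(0)=0$ and $\Phi(1)=1$, so $\Phi(s)\ge s$.

Taking complements gives $j(t)+j(1-t)=2Q$ almost everywhere, so $\int_0^1 j=Q$. By Jensen's inequality the denominator is at least $e^{-Q\delta}$. Hence $\Phi(s)\le e^{Q\delta}s$.

For proper $S$, the function $j$ jumps at $s=\pi(S)$. Thus $e^\delta\Phi'(s+)\le\Phi'(s-)$, and (7) gives $J_BF_\pi\le F_\pi$. The last assertion follows from (6) by induction. ∎

For fixed $\delta$, the map $\pi\mapsto F_\pi$ is Lipschitz. Indeed, the functions $j$ attached to $\pi$ and $\pi'$ agree outside a set of length at most $2^\Lambda\|\pi-\pi'\|_1$.

### 3.3. Loss of memory

We return to $\Omega=E^D$. Put $|S|=\min(\pi(S),1-\pi(S))$ and

$$h(\pi)=\min_{S\text{ proper}}\ \max_{\substack{x\in S,\ y\notin S\\ \text{neighbours}}}\frac{\min(\pi(x),\pi(y))}{|S|}\le1 .$$

Joining the most probable point of $S$ to the most probable point of its complement, we see that

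$$h(\pi_\theta)\ge\Lambda^{-1}e^{-\Gamma(\theta)}. \tag{8}$$

Fix $\delta'\ge0$ and put $L=1+2e^{\delta'}$. Let $t_1<t_2<\cdots$ be the distinct values of $|A|$ over proper sets $A$, and define

$$G_\pi(S)=\sum_jL^{-j}\min(1,|S|/t_j).$$

This function vanishes at $\emptyset$ and $\Omega$, and lies in $[1/L,1]$ on proper sets.

**3.3.1. LEMMA.** — *Consider the operators (5) for all the blocks of $R$ consecutive steps of a scan. Allow $\rho$ to depend on the operator and on $S$, within $[e^{-\delta'},e^{\delta'}]$. Their product maps $G_\pi$ to a function at most $(1-\gamma h(\pi))G_\pi$, where $\gamma\in(0,1)$ depends only on $\Lambda,R,\delta'$.*

*Proof.* — We have $G_\pi(S)=\Phi(\pi(S))$ with $\Phi$ concave. If $s=\pi(S)=t_j\le1/2$, then

$$\Phi'(s-)\ge\frac{L^{-j}}{t_j},\qquad \Phi'(s+)\le\sum_{i>j}\frac{L^{-i}}{t_j}\le\frac{e^{-\delta'}L^{-j}}{2t_j}.$$

By (7), there is $\gamma_1=\gamma_1(\Lambda,\delta')>0$ such that

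$$J_BG_\pi(S)\le G_\pi(S)-\gamma_1\min(a,b)/|S|. \tag{9}$$

Passing to complements replaces $\rho$ by $1/\rho$, so (9) holds for every proper $S$. In particular $G_\pi$ is a supermartingale for the chain of sets.

Start this chain at a proper set $S$. It makes $r\le R\Lambda$ moves. Consider the trajectory which adds the current block when $a\ge b$ and removes it otherwise. Each of its moves has probability at least $(1+e^{\delta'})^{-1}$, and the points which change side have mass $\min(a,b)$.

Choose neighbours $x\in S$, $y\notin S$, both of mass at least $h(\pi)|S|$. By (2), some block contains both, and just after that block is treated they are on the same side. So some move of our trajectory displaces a mass at least $h(\pi)|S|$. Just before the first such move, the current set $S'$ is proper and $|S'|\le r|S|$.

By (9), the expectation of $G_\pi$ therefore drops in total by at least $(1+e^{\delta'})^{-r}\gamma_1h(\pi)/r$. Since $G_\pi\le1$, the lemma follows. ∎

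**3.3.2. COROLLARY.** — *Suppose that steps $m,\dots,n-1$ of the algorithm are $(\pi,\delta)$-steps, with $\delta\le\delta'$. Then*

$$P(Y_n\in S\mid\mathcal F_m)\le e^{Q\delta}\pi(S)+L\,(1-\gamma h(\pi))^{\lfloor(n-m)/R\rfloor}.$$

*Proof.* — Every probability, as a set function, is at most $F_\pi+LG_\pi$. Apply (6) and the two lemmas. ∎

### 3.4. A doubling construction

Consider points $0,\dots,k$ with weights $w_j=e^{-\beta e_j}$, where

$$0=e_0=e_1<e_2<\dots<e_k$$

are fixed and $\beta$ is large. The densities of a nonnegative measure $p$ are $g_j=p(j)/w_j$.

Fix $d>0$. For $i<k$ and $\sigma=\pm1$, the *exchange* $(i,\sigma)$ is the kernel which redistributes the mass of $\{i,k\}$ in the proportions $w_i:e^{\sigma d}w_k$ and fixes the other points. By Lemma 3.2.1, any sequence of exchanges started from $p\le w$ keeps all densities below $\exp(2^kd)$.

The lightest point $k$ will carry mass between two heavier points, and thereby imitate an exchange between them with twice the bias. The imitation is then used in the same way at the next level.

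**3.4.1. LEMMA.** — *Let $0\le i<j\le k$, $\sigma=\pm1$ and $\xi>0$. Put*

$$\Delta=g_j-\exp(\sigma2^{k-j}d)\,g_i .$$

*There is a constant $C_1$ such that, for every large $\beta$, some nonempty sequence of at most $C_1w_j/w_k$ exchanges has the following properties. It involves only the points $i,j,j+1,\dots,k$. Applied to any $p\le w$, it ends with $|\Delta|\le\xi$, and $|\Delta|$ never exceeds its initial value by more than $\xi$.*

*Proof.* — We use downward induction on $j$. For $j=k$, one exchange gives $\Delta=0$.

Let $j<k$. Put $\rho=\exp(\sigma2^{k-j-1}d)$, so that $\Delta=g_j-\rho^2g_i$. Put also $r=w_{j+1}/w_j$, which tends to $0$ as $\beta\to\infty$. A *cycle* consists of the sequence given by the induction hypothesis for $(i,j+1,\sigma,\xi')$, followed by the one for $(j,j+1,-\sigma,\xi')$. We repeat this cycle.

The constants in $O(\cdot)$ below depend only on $k$ and $d$. Since densities stay bounded, each half of a cycle achieves precision $O(\xi')$, by linearity.

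The points $j+1,\dots,k$ carry mass $O(w_{j+1})$, and the points beyond $j+1$ carry mass $o(w_{j+1})$. The first half of a cycle does not touch $j$, and the second does not touch $i$. Hence $g_i$ and $g_j$ vary by $O(r)$ during a cycle.

Take any cycle after the first, and let $g_i,g_j$ be the values at its start. Up to errors $O(\xi'+r)$, the density $g_{j+1}$ equals $g_j/\rho$ at the start, $\rho g_i$ in the middle, and $g_j/\rho$ at the end. By conservation of mass, the loss of $i$ in the first half and the gain of $j$ in the second are both

$$w_{j+1}\bigl(-\Delta/\rho+O(\xi')+o(1)\bigr).$$

The cycle thus replaces $\Delta$ by

$$\Bigl[1-r\Bigl(\frac1\rho+\rho\frac{w_j}{w_i}\Bigr)\Bigr]\Delta+r\bigl(O(\xi')+o(1)\bigr).$$

For large $\beta$ the bracket lies in $[0,1-r/\rho]$. After $1+t$ cycles we therefore have

$$|\Delta|\le(1-r/\rho)^t\,|\Delta_{\rm initial}|+O(\xi')+o(1),$$

uniformly in $t$ and $p$. Choose $\xi'$ small, and then $t=\lceil C'/r\rceil$ with $C'$ large. Both assertions on $\Delta$ follow. The number of exchanges is at most a constant times $r^{-1}w_{j+1}/w_k=w_j/w_k$. ∎

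## 4. CONVERGENCE UNDER SMALL OR SLOW ERRORS

**4.1. THEOREM.** — *Let $T_n$ decrease to $0$, with $1/T_{n+1}-1/T_n$ bounded and $\sum_ne^{-\Gamma/T_n}=\infty$. If (4) holds, then for every scan, every initial law and every $x$,*

$$\limsup_nP(Y_n=x)\le e^{Q\kappa}\pi_*(x).$$

*In particular, if $\|\eta_n-\theta_*\|=o(T_n)$ a.s., the law of $Y_n$ tends to $\pi_*$.*

**4.2.** *Proof.* — Fix $\delta>\kappa$ and put

$$\delta'=\delta+R\mu\|\theta_*\|\sup_n(1/T_{n+1}-1/T_n).$$

Let $J_n,F_n,G_n$ be the objects of part 3 for $\pi_n=\pi_{\theta_*/T_n}$ and the site $u(n)$.

*First step.* A finite sum $\sum c_ie^{-\lambda_i\beta}$ either vanishes identically or has finitely many zeros. So, under $\pi_{\beta\theta_*}$, the order of the numbers $|A|$, ties included, does not depend on $\beta$ for large $\beta$. Applied to derivatives, the same fact shows that the bounded functions $\pi_{\beta\theta_*}(x)$ and $\min(1,|S|/|A|)$ are eventually monotone. Since $F_\pi$ is Lipschitz in $\pi$, we obtain

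$$\sum_n\|F_{n+1}-F_n\|_\infty<\infty,\qquad\sum_n\|G_{n+1}-G_n\|_\infty<\infty. \tag{10}$$

*End of the proof.* Fix $m$. Let $\tau$ be the first $n\ge m$ such that $\mu\|\eta_n-\theta_*\|>\delta T_n$, and put $p_n(S)=P(Y_n\in S,\ \tau\ge n)$. On the event $\{\tau>n\}\in\mathcal F_n$, step $n$ is a $(\pi_n,\delta)$-step. As in (6), this gives $p_{n+1}\le J_np_n$, whence

$$p_n\le J_{n-1}\cdots J_m(F_m+LG_m).$$

By Lemma 3.2.1,

$$J_{n-1}\cdots J_mF_m\le e^{Q\delta}\pi_n+\sum_{t\ge m}\|F_{t+1}-F_t\|_\infty .$$

By the choice of $\delta'$, the operators $J_t,\dots,J_{t+R-1}$ have the form allowed in Lemma 3.3.1 for $\pi=\pi_t$. Using (8), and $G_{t+R}\ge1/L$ on proper sets, we get

$$J_{t+R-1}\cdots J_tG_t\le\bigl(1-\gamma\Lambda^{-1}e^{-\Gamma/T_t}\bigr)\bigl(1+L\|G_t-G_{t+R}\|_\infty\bigr)G_{t+R}.$$

Over $t=m,m+R,\dots$, the product of the first factors tends to $0$, because $T_n$ is monotone and $\sum e^{-\Gamma/T_n}$ diverges. The product of the second factors is bounded, by (10). Hence $J_{n-1}\cdots J_mG_m\to0$, and

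$$\limsup_nP(Y_n=x)\le e^{Q\delta}\pi_*(x)+\sum_{t\ge m}\|F_{t+1}-F_t\|_\infty+P(\tau<\infty).$$

Let $m\to\infty$, and then $\delta\downarrow\kappa$. ∎

Every limit point $p$ of the laws of $Y_n$ thus satisfies $\pi_*\ge e^{-Q\kappa}p$. Its total variation distance to $\pi_*$ is at most $1-e^{-Q\kappa}\le Q\kappa$. So $\kappa_N\ge1/(4Q)\ge2^{-2^N-1}$, which is the lower bound in Theorem 2.4 (i).

Under H2, slow variation of the estimates can replace accuracy.

**4.3. PROPOSITION.** — *Assume (3) and H2. Suppose that $\eta_n\to\theta_*$ a.s., and that $\|\eta_{n+1}-\eta_n\|\le Cn^{-b}$ for constants $C$ and $b>\Gamma/c$. Then the law of $Y_n$ tends to $\pi_*$.*

*Proof.* — Choose $\Gamma/c<a'<a<\min(b,1)$ and put $m=n-\lfloor n^a\rfloor$. With probability tending to $1$, $\eta_m$ lies in a fixed bounded neighbourhood of $\theta_*$ on which $\Gamma(\cdot)\le ca'$. On this event,

$$\max_{m\le t\le n}\|\theta_t-\theta_m\|=O(n^{a-b}\log n+n^{a-1})\to0,\qquad h(\pi_{\theta_m})\ge\Lambda^{-1}n^{-a'}.$$

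Corollary 3.3.2, applied conditionally on $\mathcal F_m$ with $\delta'=1$, gives there

$$P(Y_n=x\mid\mathcal F_m)\le\pi_{\theta_m}(x)+o(1).$$

By H2, $\pi_{\theta_m}\to\pi_*$ a.s. Taking expectations, $\limsup P(Y_n=x)\le\pi_*(x)$ for every $x$. ∎

## 5. THE EXAMPLES

### 5.1. Goals

We now carry out the exchanges of 3.4 with the single-site sampler. The scan will select the two configurations which exchange mass, and the error on the parameter will supply the bias. The difficulty comes from (2): every site must be visited regularly, so unwanted transitions can never be switched off.

From now on $E=\{0,1\}$, $\nu=1$, $\theta_*=1$ and $0<\varepsilon<1/4$. A configuration $x$ is *low* if $\alpha(x)\le2\varepsilon$. For $V\subset D$, let $\mathcal G(V)$ be the graph on $\Omega$ which joins two neighbours $x,y$ in either of two cases:

- $\max(\alpha(x),\alpha(y))<1$;
- $\max(\alpha(x),\alpha(y))=1$, and the site where they differ belongs to $V$.

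We call $\alpha$ a *pump of order $k\ge2$* if there are distinct configurations $z_0,\dots,z_k$ and sets $V_0,\dots,V_{k-1}\subset D$ such that:

**(P1)** $\alpha\ge0$, $\alpha$ vanishes exactly at $z_0$ and $z_1$, $\ 0<\alpha(z_2)<\dots<\alpha(z_{k-1})\le\varepsilon$, and $\alpha(z_k)=2\varepsilon$.

**(P2)** For $i<k$, some path from $z_i$ to $z_k$ stays in $\{\alpha\le1\}$ and changes only sites of $V_i$.

**(P3)** For $i<k$, the only two distinct low configurations which lie in a common component of $\mathcal G(V_i)$ are $z_i$ and $z_k$.

By (P3), $z_0$ and $z_1$ are not connected in $\{\alpha<1\}$. Hence $\Gamma\ge1$.

**5.2. THEOREM.** — *Let $\alpha$ be a pump of order $k$. Assume (3), and let $\lambda,\zeta>0$. There are a scan and a deterministic sequence $\eta_n$ with*

$$\limsup_n\frac{|\eta_n-1|}{T_n}\le\frac{2^{1-k}\lambda}{\varepsilon},\qquad|\eta_{n+1}-\eta_n|=O\bigl(n^{-(1-2\varepsilon)/c}\bigr), \tag{11}$$

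*such that, for every initial law,*

$$\limsup_n\Bigl|P(Y_n=z_1)-\frac{e^\lambda}{1+e^\lambda}\Bigr|\le\zeta .$$

### 5.3. Proof of Theorem 5.2

**5.3.1.** *Construction.* — Put $d=2^{1-k}\lambda$. Apply Lemma 3.4.1 with $e_j=\alpha(z_j)$, $(i,j,\sigma)=(0,1,+1)$ and a precision $\xi$. For large $\beta$ it provides a list of at most $C_1/w_k$ exchanges. We shall choose $\xi$, then an integer $K\ge1$, then an integer $R\ge2N$.

From some large time on, we divide time into *epochs*. For an epoch beginning at time $n_0$, put

$$\beta=1/T_{n_0},\qquad w(x)=e^{-\beta\alpha(x)},\qquad \ell=\lceil e^\beta w_k\rceil=\lceil n_0^{(1-2\varepsilon)/c}\rceil .$$

The epoch runs through the list for this $\beta$, replacing each exchange $(i,\sigma)$ by a *contact* of $(K+1)\ell$ steps, defined as follows.

- During the first $\ell$ steps, $\theta_n$ moves linearly from its previous value to
$$\theta=\beta-\frac{\sigma d}{\alpha(z_k)-\alpha(z_i)}.$$
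It then stays there. Note that $\pi_\theta(z_k)/\pi_\theta(z_i)=e^{\sigma d}w_k/w_i$.
- At times congruent to $1,\dots,N$ modulo $R$, the scan visits the sites numbered $1,\dots,N$. At the other times it runs cyclically through $V_i$.

Set $\eta_n=T_n\theta_n$. Before the first epoch, take $\eta_n=1$ and any scan with the same rule at the times $1,\dots,N$ modulo $R$. Then (2) holds.

An epoch lasts $O(e^\beta)=O(n_0^{1/c})$ steps, which is $o(n_0)$ since $c>1$. Throughout the epoch, $1/T_n=\beta+o(1)$ and $|\theta_n-\beta|\le d/\varepsilon+o(1)$. Moreover $\theta_{n+1}-\theta_n=O(1/\ell)$. These estimates give (11).

In what follows, $C$ denotes positive constants depending only on $\alpha,\varepsilon,\lambda$. They do not depend on $\xi,K,R$. The symbol $o(\cdot)$ refers to late epochs, with $\xi,K,R$ fixed.

**5.3.2.** *A bound on the densities.* — Let $p_n$ be the law of $Y_n$, and put $\delta=\mu(d/\varepsilon+1)$. If $n$ lies in a late epoch, all steps between $n/2$ and $n$ are $(\pi_\beta,\delta)$-steps. By (8), $h(\pi_\beta)\ge\Lambda^{-1}n^{-\Gamma/c}$.

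The last term in Corollary 3.3.2 therefore decreases faster than any power of $n$. On the other hand $\pi_\beta\le w$ and $w\ge n^{-(\max\alpha)/c}$. For all large $n$ we obtain

$$p_n\le C_0w,\qquad C_0=2e^{Q\delta}. \tag{12}$$

In particular $p_n(\{z_0,z_1\})\to1$.

**5.3.3.** *A contact imitates an exchange.* — Let $p,p'$ be the laws at the beginning and end of a contact $(i,\sigma)$. Let $\Pi$ be the corresponding exchange, extended by the identity to the rest of $\Omega$. We claim that

$$\|p'-p\Pi\|_1\le w_k\bigl(Ce^{-K/C}+CK/R+o(1)\bigr). \tag{13}$$

Introduce a *censored* chain, started from $p$, in which moves between different components of $\mathcal G(V_i)$ are suppressed. This amounts to splitting some two-point blocks into singletons. Its steps are still $(\pi_\beta,\delta)$-steps, so by (12) and Lemma 3.2.1 its laws satisfy $\tilde p_t\le Cw$.

Couple the two chains until the true one makes a suppressed move. By (12), a given move $x\to y$ occurs at a given time with probability at most $C\min(w(x),w(y))$. For a suppressed move this is at most $Ce^{-\beta}$. If the site visited is in $V_i$, it is $o(e^{-\beta})$, because then $\max(\alpha(x),\alpha(y))>1$.

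At most $N((K+1)\ell/R+1)$ steps of the contact visit sites outside $V_i$, and $\ell e^{-\beta}\sim w_k$. So the coupling fails with probability at most

$$w_k\bigl(CK/R+o(1)\bigr). \tag{14}$$

The censored chain conserves the mass of each component, and the configurations which are not low always carry mass $o(w_k)$. By (P3), the pair $\{z_i,z_k\}$ keeps its total mass up to $o(w_k)$, and so does each other low configuration.

It remains to see how the mass is divided between $z_i$ and $z_k$. We use the orthogonality argument for systematic scans, as in [4]. Consider the last $K\ell$ steps of the contact, and let $\mathcal C$ be the component containing $z_i$ and $z_k$. On $\mathcal C$ put

$$w'=e^{-\theta\alpha},\qquad f_t=\tilde p_t/w',\qquad W_t=\min_{a\in\mathbb R}\sum_{x\in\mathcal C}w'(x)(f_t(x)-a)^2,$$

and let $\nabla_t=f_t(z_k)-f_t(z_i)$. We have $C^{-1}w\le w'\le Cw$ and $0\le f_t\le C$. Keeping two terms for the lower bound, and taking $a=f_t(z_i)$ for the upper bound, we find

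$$\tfrac12w'(z_k)\nabla_t^2\le W_t\le w'(z_k)\nabla_t^2+o(w_k). \tag{15}$$

Each step replaces $f_t$ by its averages on the blocks. This is an orthogonal projection in $L^2(\mathcal C,w')$ which fixes the constants, so

$$W_t-W_{t+1}=\|f_t-f_{t+1}\|^2 .$$

Any $2N$ consecutive steps of the contact visit all of $V_i$. Hence, if $x,y$ are consecutive on the path of (P2), there is $t'\in(t,t+2N]$ with $f_{t'}(x)=f_{t'}(y)$. By the Cauchy–Schwarz inequality, $\|f_t-f_{t'}\|^2\le2N(W_t-W_{t+2N})$. Since $w'\ge e^{-\beta}/C$ on the path, it follows that

$$(f_t(x)-f_t(y))^2\le Ce^\beta(W_t-W_{t+2N}).$$

Summing the differences along the path gives a bound of the same form for $\nabla_t^2$. With (15), this yields

$$W_t\le C\ell\,(W_t-W_{t+2N})+o(w_k).$$

We iterate this inequality $\lfloor K\ell/2N\rfloor$ times, starting from $W\le Cw_k$. At the end of the contact, $W\le w_k(Ce^{-K/C}+o(1))$. By (15), $|\nabla|\le Ce^{-K/C}+o(1)$.

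Let $\tilde p$ be the final censored law. Then $\|\tilde p-\tilde p\Pi\|_1\le Cw_k|\nabla|$, and the conservation of masses noted above gives $\|\tilde p\Pi-p\Pi\|_1=o(w_k)$. Together with (14), this proves (13).

**5.3.4.** *End of the proof.* — Markov kernels do not increase $\|\cdot\|_1$, so the errors (13) at most add up. After any number of contacts of an epoch, the true law differs from the one produced by the corresponding exchanges by at most

$$C_1\bigl(Ce^{-K/C}+CK/R+o(1)\bigr).$$

Choose $K$, then $R$, so that this is less than $\xi$ in all late epochs.

Put $\Delta_n=p_n(z_1)-e^\lambda p_n(z_0)$. By (12), Lemma 3.4.1 applies to the restriction of $p_{n_0}/C_0$ to $\{z_0,\dots,z_k\}$. It gives $|\Delta_n|\le(C_0+e^\lambda)\xi$ at the end of each late epoch. Its last assertion then gives $|\Delta_n|\le2(C_0+e^\lambda)\xi$ at the end of every contact of the next epoch.

Within a contact, the masses of $z_0$ and $z_1$ vary by $o(1)$. Indeed they vary by $O(w_k)$ for the censored chain, and (14) applies. Therefore

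$$\limsup_n|\Delta_n|\le2(C_0+e^\lambda)\xi .$$

Now $p_n(z_0)+p_n(z_1)\to1$, and $C_0$ does not depend on $\xi$. Taking $\xi$ small proves the theorem. ∎

### 5.4. A pump with local interactions

We prove Theorem 2.4 (ii). In the $3\times(2m+1)$ grid, call $a_1,b_1,\dots,a_m,b_m$ the first $2m$ pixels of the middle row. These are the *data*.

The other pixels form a *clock* $s_1,\dots,s_{4m+3}$, in the manner of the unary clock of [10]. It runs along the top row from left to right, down the last column, and back along the bottom row. Let $t_l=s_{2l-1}$ be the pixel above $a_l$. Let $v_l=s_{4m+4-2l}$ and $v_l'=s_{4m+5-2l}$ be the pixels below $b_l$ and $a_l$ respectively. Put

$$U=\sum_{j=1}^{4m+2}(1-s_j)s_{j+1}+\sum_{l=1}^m\bigl[2a_lb_l+(1-v_l)(1-a_l-b_l)+v_l'(a_l+b_l)\bigr],$$

$$\alpha=2U+\sum_{l=2}^m\varepsilon2^{1-l}a_l(1-t_l)+\frac12\sum_{j=1}^{2m}s_j(1-s_{j+1})+\sum_{j=2m+1}^{4m+2}s_j(1-s_{j+1})+2\varepsilon s_{4m+3}.$$

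This energy has the required local form. Changing one pixel changes $U$ by at most $3$ and the other terms by at most $2$ in total, so $\mu\le8$.

The penalty $U$ is a nonnegative integer, and $\alpha\ge2$ unless $U=0$. We have $U=0$ exactly when the clock consists of $r$ ones followed by zeros, for some $r$, and each pair $(a_l,b_l)$ is:

- $10$ or $01$, if $v_l=0$;
- $10$, $01$ or $00$, if $v_l=1$ and $v_l'=0$;
- $00$, if $v'_l=1$.

The energies of these configurations are as follows.

| Clock position | Energy |
|---|---|
| $r=0$ | $\sum_{l\ge2}\varepsilon2^{1-l}a_l\in[0,\varepsilon)$ |
| $1\le r\le2m$ | in $[1/2,\,1/2+\varepsilon)$ |
| $2m<r<4m+3$ | $1$ |
| $r=4m+3$ | $2\varepsilon$ |

The low configurations are the $2^m$ with $r=0$ and the single one with $r=4m+3$, which we call $z_k$. The former take $2^{m-1}$ distinct energies, each twice. Let $z_0,z_1$ be the two of energy $0$. Take for $z_2,\dots,z_{k-1}$ one configuration at each positive level, in increasing order. Then (P1) holds with $k=2^{m-1}+1$.

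Let $A_i$ be the set of data pixels equal to $1$ in $z_i$, and let $V_i$ consist of $A_i$ and the clock. To obtain (P2), advance the clock, and erase the occupied pixel of pair $l$ when $v_l=1$, $v'_l=0$.

For (P3), note that a data pixel can change within $\{U=0\}$ only at energy $1$. So the data outside $A_i$ are constant on each component of $\mathcal G(V_i)$. They comprise one pixel of each pair, and hence distinguish the low configurations with $r=0$ from one another. Among low configurations, they vanish identically only for $z_i$ and $z_k$.

Thus $\alpha$ is a pump. Apply Theorem 5.2 with $\varepsilon=1/8$, $\lambda=5$ and $\zeta=0.003$. Since $e^5/(1+e^5)>0.993$, Theorem 2.4 (ii) follows. ∎

### 5.5. A pump of nearly maximal order

We prove the upper bound in Theorem 2.4 (i). Put $r=\lceil\log_2N\rceil$ and $q=N-2r$. Write a configuration as a pair $(X,y)$, with $X\subset\{1,\dots,q\}$ and $y\in\{0,1\}^{2r}$.

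*The counter.* The cube $\{0,1\}^{2r}$ contains a path of $2^{r+1}-1$ distinct vertices in which only consecutive vertices are neighbours. This follows by induction on $r$: run through the previous path with $00$ appended, pass through its last vertex with $01$ appended, and return along it with $11$ appended. Since $2^{r+1}-1\ge2q+3$, we can fix such a path $y_0,\dots,y_{2q+2}$.

*The code.* Following Graham and Sloane [7], sort the subsets of $\{1,\dots,q\}$ of size $\lfloor q/2\rfloor$ by the sum of their elements modulo $q$. Let $\{A_0,\dots,A_{k-1}\}$ be a largest class. Two of its members differ in at least four places, and

$$k\ge\frac{2^q}{q(q+1)}\ge\frac{2^N}{4N^4}.$$

Let $\mathcal N_i$ consist of $A_i$ and of all the sets $A_i\setminus\{l\}$. Members of different $\mathcal N_i$ differ in at least two places.

*The energy.* Put $z_i=(A_i,y_0)$ for $i<k$ and $z_k=(\emptyset,y_{2q+2})$, and give these configurations energies satisfying (P1). Give energy $1$ to:

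- $(X,y_{2l-1})$, for $1\le l\le q$ and $X\in\bigcup_i\mathcal N_i$;
- $(A_i\setminus\{l\},y_{2l})$, for $1\le l\le q$ and $i<k$;
- $(X,y_{2q+1})$, for every $X$.

Give energy $2$ to all other configurations. Let $V_i$ consist of $A_i$ and of the $2r$ counter sites.

For (P2), start from $z_i$ and advance the counter. At $y_{2l-1}$, return to $A_i$ and remove $l$ if it is present. At $y_{2q+1}$, erase what remains.

For (P3), note that no two low configurations are neighbours, so the edges of $\mathcal G(V_i)$ change only sites of $V_i$. Let $j<k$, $j\ne i$, and choose $l\in A_j\setminus A_i$. In the component of $z_j$, site $l$ stays occupied, so the counter cannot reach $y_{2l}$. The set $X$ is then confined to $\mathcal N_j$, and the component contains no other low configuration.

So $\alpha$ is a pump of order $k$, with $\mu\le2$. Theorem 5.2, with $\varepsilon=1/8$, $\lambda=5$ and $\zeta=0.003$, gives a sequence satisfying (4) with $\kappa=160\cdot2^{-k}$, for which $\liminf P(Y_n=z_1)\ge0.99$. As $\pi_*(z_1)=1/2$, the proof of Theorem 2.4 is complete. ∎

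## 6. SOME REMARKS ON THE HYPOTHESES

By Theorem 4.1, the first bound in (1) alone gives the conclusion of Theorem 5.2 of [17]. Neither H2 nor the bound on the increments is needed. This applies to the estimation algorithm of [17], under the hypotheses of its convergence theorem. The rate can be weakened to $o(T_n)$. By Theorem 2.4 it cannot be weakened to $O(T_n)$, and the law may then be far from uniform even if the constant is doubly exponentially small.

The exponent in Proposition 4.3 is also sharp, apart from the case of equality. In the model of 5.5, every configuration of energy at most $1$ is joined to $z_k$ within $\{\alpha\le1\}$, and all others have the maximal energy $2$. Hence $\Gamma=1$. Given $c>1$ and $b<\Gamma/c$, take $\varepsilon$ small. Then (11) provides estimates converging to $\theta_*$, with increments $O(n^{-b})$, for which the law of $Y_n$ does not tend to $\pi_*$. So, without a rate of convergence, the exponent $1$ in (1) is the smallest that works for all models satisfying H2 and all schedules (3).

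Finally, the examples rely on the freedom left by condition (2). The scan is coordinated with the errors, and $R$, although independent of time, is very large. They show the limits of any theorem which, like that of [17], covers all scans and constrains only the size and speed of the errors. They do not determine the tolerance of the usual line-by-line scan.
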